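# A Statistical Theory of Length Extrapolation: Gated Attention versus Attention Sinks

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention head can be switched off in two ways: by sending its attention to a sink, or by multiplying its output by a gate. Gated models have been observed to work much better beyond their training length, yet the statistical theory of gating concerns parameter recovery at one fixed length. We study how many samples are needed to learn a multi-head layer from sequences of length at most $N$ and then predict on sequences of length up to $M$. With sinks and fixed accuracy, the logarithm of this number is $\sqrt{M/N}$ up to polylogarithmic factors until $M$ nears $N^3$. From $M=N^2(N+1)$ on, no amount of data suffices. With an output gate and the same parameter space, the number is polynomial, and its exponent in the inverse accuracy is $(2+o(1))\log M/\log N$. Even three-token training sequences give a bound polynomial in $M$ at fixed accuracy. Gating the values also gives polynomial sample complexity when $M=N^{O(1)}$. The results concern one layer in fixed token dimension, and need no separation or identifiability condition on the heads.

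## 1 Introduction

Softmax attention [1] returns a weighted average of values, so a head has no direct way to output nothing. Trained Transformers compensate with *attention sinks*, uninformative positions that absorb most of the attention [2, 3]. Qiu et al. [4] found that a sigmoid gate on the output of scaled dot-product attention largely removes these sinks. It also improves performance beyond the training length: after context extension to 128k tokens, their gated model scored 58.8 on RULER against 31.7 for the baseline.

Nguyen et al. [5] sought a statistical explanation. They wrote attention as a hierarchical mixture of experts (HMoE) and argued that a non-linearity reduces the sample complexity from exponential to polynomial. Their theorems concern parameter recovery at a fixed length. For prediction at that length, ungated attention already has a nearly parametric rate [5, Proposition 1], and the connection with sinks and long contexts is left informal. We ask whether gates have an exponential advantage over sinks in *prediction*.

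**Contributions.** We prove that they do when the test sequences are longer than the training sequences (Table 1).

*1. Sample complexity of attention with sinks.* Extrapolating from length $N$ to length $M$ takes $\exp(\widetilde\Theta(\sqrt{M/N}))$ samples at fixed accuracy, and becomes impossible at $M\approx N^3$.

*2. Sample complexity of output gating.* The exponent of $1/\epsilon$ is $(2+o(1))\log M/\log N$, with matching upper and lower bounds. A polynomial bound in $M$ survives even if only three-token sequences are used.

*3. Sample complexity of value gating.* Polynomial extrapolation persists for non-linear Lipschitz experts, including Setting I of [5].

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\sigma(t)=1/(1+e^{-t})$. The norm $\|\cdot\|$ is Euclidean, and $e_1,\dots,e_d$ is the standard basis. Positive constants $C,c$ may change between occurrences. They depend only on the token dimension $d$ and on the fixed parameter ($\eta$ or $k_0$) of the statement at hand. The constant in $O(\eta)$ is absolute, and $\widetilde\Theta$ hides powers of $\log M$.

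## 2 Related Work

**Attention Sinks and Gated Attention.** Bondarenko et al. [6] proposed gates as a way of letting heads do nothing. Ran-Milo [7] proved that softmax attention needs a sink for a trigger-conditional task. The view of a sink as an implicit gate, which we use in Section 3, appears in [8, 9, 10]. In the small-scale experiments of [10], a learned sink logit matches an output gate at the training length. These works do not compare the two mechanisms in sample complexity.

**Length Generalization.** Ahuja and Mansouri [11] and Huang et al. [12] give qualitative guarantees. The closest work is that of Izzo, Nichani and Lee [13], who bound the training length at which agreement of two Transformers forces approximate agreement at all lengths. They allow two layers and positional information, over a finite vocabulary. Their method simulates each long input by a short one, and their sufficient training lengths are exponential in the weight norms or the inverse logit margin. We treat a simpler architecture at training lengths too short for such a simulation, and determine the price in samples.

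**Stable Extrapolation.** Our arguments belong to the theory of ill-posed analytic continuation [14, 15]. We also borrow complex scaling from [16] and Möbius inversion of integral transforms from [17].

## 3 Preliminaries

**Table 1.** Sample complexity of extrapolation for $B\asymp\log M$, where $\kappa=\log M/\log N$. Factors polynomial in $H$ and $N$ are omitted, as is a factor $(\log M)^{O(\kappa)}$ in the third row. The theorems give the exact ranges of $H$ and $\epsilon$.

| Mechanism | Regime | Sample complexity | Theorem |
|---|---|---|---|
| Sinks | $M\le N^3/\mathrm{polylog}(M)$, fixed $\epsilon$ | $\exp(\widetilde\Theta(\sqrt{M/N}))$ | 1 |
| Sinks | $M\ge N^2(N+1)$ | infinite | 1 |
| Output gate | large $N$ | $\epsilon^{-(2+o(1))\kappa}$ | 2 |
| Output gate | three-token data | at most $M^{O(\log(2/\epsilon))}$ | 3 |
| Value gate | $M=N^{O(1)}$ | at most $\epsilon^{-O(1)}$ | 4 |

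**Self-attention.** Let $X=(x_1,\dots,x_\ell)$ be a sequence in $\mathbb R^d$ with query $x=x_\ell$. For $\theta\in\mathbb R^d$, set
$$Z(\theta;X)=\sum_{j=1}^\ell e^{\theta\cdot x_j},\qquad p_j(\theta;X)=\frac{e^{\theta\cdot x_j}}{Z(\theta;X)},\qquad A(\theta;X)=\sum_{j=1}^\ell p_j(\theta;X)x_j .$$
Head $h\in[H]$ has a query map $\theta_h(x)=P_hx+q_h$, a value vector $a_h$, and a switch $s_h(x)=w_h\cdot x+b_h$. As in [5], we study one entry of the layer's output.

**Sinks and gates as HMoE models.** The same parameters define three layers:
$$
\begin{aligned}
f^{\rm sink}(X)&=\sum_{h}\sigma\big(\log Z(\theta_h(x);X)-s_h(x)\big)\,a_h\cdot A(\theta_h(x);X),\\
f^{\rm out}(X)&=\sum_{h}\sigma\big(-s_h(x)\big)\,a_h\cdot A(\theta_h(x);X),\\
f^{\rm val}(X)&=\sum_{h}\sum_j p_j(\theta_h(x);X)\,\sigma\big(-s_h(x_j)\big)\,a_h\cdot x_j .
\end{aligned}
$$
The first is ordinary multi-head attention with one extra position of logit $s_h(x)$ and value zero, such as a start token or a learned sink. The other two are the multiplicative gates G1 and G2 of [4]. Elementwise gates are covered by counting each channel as a head. As HMoE models, the first two layers differ only by the term $\log Z$ in the top-level gate.

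**Problem setup.** We observe $n$ independent pairs $(X_i,Y_i)$, where $X_i\sim\mu$ and $Y_i=f^*(X_i)+\varepsilon_i$ with independent standard Gaussian noise.

**Assumptions.** Throughout, $4\le N\le M$, $H\ge2$, $B\ge3\log M$, $0<\epsilon<1$ and $\kappa=\log M/\log N$.

**(A.1)** Training sequences have length at most $N$ and tokens in $\mathcal X=\{\|y\|\le2\}$. Test sequences have length at most $M$ and tokens in $\mathcal X_0=\{\|y\|\le1/2\}$.

**(A.2)** We have $\sum_h\|a_h\|\le1$, and $\|w_h\|$, $|b_h|$ and $\sup_{\mathcal X}\|\theta_h\|$ are at most $B$. The resulting classes are $\mathcal F_{\rm sink}$, $\mathcal F_{\rm out}$ and $\mathcal F_{\rm val}$.

**(A.3)** For all positive integers $n_1,\dots,n_k$ with sum at most $N$, the measure $\mu$ is at least $N^{-k-1}$ times the following law: draw $y_1,\dots,y_k$ independently and uniformly from $\mathcal X$, take $n_i$ copies of $y_i$, and use $y_1$ as the query. The order of the other tokens is ignored, since no layer depends on it.

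Logits of order $\log M$ are needed to single out one token among $M$, so $B\asymp\log M$ is the natural scale. Assumption (A.3) is used only for upper bounds. It holds if the length is uniform on $[N]$ and the tokens follow the Pólya urn with concentration one and uniform base law [18]. In that urn, starting from the query's cluster, each successive cluster size is uniform on its possible range.

The extrapolation loss is
$$\mathcal L(f,f^*)=\mathbb E_{x\sim{\rm Unif}(\mathcal X_0)}\ \sup\{|f(X)-f^*(X)|:\ X\text{ a test sequence with query }x\}.$$
The *sample complexity* $n^*(\mathcal F,\epsilon)$ is the least $n$ for which some estimator satisfies $\mathbb E\mathcal L(\widehat f,f^*)\le\epsilon$ for every $f^*\in\mathcal F$.

**Least squares estimation.** All our upper bounds are attained by the least squares estimator $\widehat f_n$ over the class. At the training length, it has the same guarantee for all three layers.

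**Proposition 1.** *In each class, $\mathbb E\|\widehat f_n-f^*\|^2_{L^2(\mu)}\le r_n:=CH\log(nHB)/n$.*

The proof is in Appendix B.

## 4 Sample Complexity of Attention with Sinks

**Theorem 1.** *Let $\epsilon\le10^{-3}$.*

*(a) For every $\mu$, we have $n^*(\mathcal F_{\rm sink},\epsilon)\ge e^{4r}/6$, where $r=\min\{H-1,\lfloor\sqrt{M/N}\rfloor\}$.*

*(b) If $M\ge N^2(N+1)$ and $H>N$, then $n^*(\mathcal F_{\rm sink},\epsilon)=\infty$ for every $\mu$.*

*(c) Under (A.3), if $M\le N^3(\epsilon/B)^C$, then*
$$n^*(\mathcal F_{\rm sink},\epsilon)\le H^2\exp\big((B/\epsilon)^C\sqrt{M/N}\big).$$

The proof is in Appendix A.1. For fixed $\epsilon$ and $B\asymp\log M$, part (c) shows that both the square root in (a) and the cubic threshold in (b) are correct up to polylogarithmic factors. In the hard instances, every active head puts at least half of its attention on the sink for every training sequence.

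## 5 Sample Complexity of Gated Attention

### 5.1 Gating the output

Once the query is fixed, an output gate is just a number. The difference of two layers in $\mathcal F_{\rm out}$ therefore takes the following form on sequences with query $x$:
$$\Delta(X)=a_0+\sum_h a_h\cdot A(\theta_h;X),\qquad a_0\in\mathbb R,\quad\|\theta_h\|\le B,\quad\sum_h\|a_h\|\le2.\tag{1}$$
Our main tool is a deterministic inequality for such functions, with any number of terms.

**Proposition 2.** *Fix $\eta\in(0,1)$. Let $N\ge C$, $x\in\mathcal X_0$ and $e^{-N^c}\le\delta\le1$. Suppose that $\Delta$ has the form (1), and that $|\Delta|\le\delta$ on all length-$N$ sequences with query $x$ made of copies of $x$ and of one token $x+z$, $\|z\|\le1$. Then every test sequence $X$ with query $x$ satisfies*
$$|\Delta(X)|\le B^C\delta^{(1-\eta)/\kappa}.$$

The proof is in Appendix A.2. Intuitively, a logit gap of $\log M$ in a long sequence plays the role of a gap of $\log N$ in a short one. Moving two tokens closer by a factor $\kappa$ converts the first gap into the second. A constant sink logit cannot be shrunk in this way.

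**Theorem 2.** *Fix $\eta\in(0,1)$ and let $N\ge C$.*

*(a) Under (A.3), if $\kappa\log(B/\epsilon)\le N^c$, then*
$$n^*(\mathcal F_{\rm out},\epsilon)\le H^2N^5\,(B^C/\epsilon)^{(2+\eta)\kappa}.$$

*(b) For every $\mu$, if $\epsilon\le(\log M)^{-C}$ and $H\ge C\kappa\log(1/\epsilon)$, then*
$$n^*(\mathcal F_{\rm out},\epsilon)\ge(1/\epsilon)^{(2-\eta)\kappa}.$$

The proof is in Appendix A.3. As an example, take $H=N+1$ and $B=3\log M$. At $M=N^2$, the gate needs ${\rm poly}(N)\epsilon^{-4-\eta}$ samples, while sinks need $e^{\Omega(\sqrt N)}$. At $M=N^4$, the gate needs ${\rm poly}(N)\epsilon^{-8-\eta}$ samples, while with sinks no number suffices.

Theorem 2(a) uses training sequences with repeated tokens. The separation from sinks does not depend on them.

**Theorem 3.** *Suppose that (A.3) holds just for $k=3$ and $n_1=n_2=n_3=1$. Then*
$$n^*(\mathcal F_{\rm out},\epsilon)\le H^2N^5(2/\epsilon)^{CB}.$$

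The proof is in Appendix A.4. The hypothesis holds for independent uniform tokens with length uniform on $[N]$. For $B\asymp\log M$ and fixed $\epsilon$, the bound is polynomial in $H$ and $M$, however small $N$ is.

### 5.2 Gating the values

A value gate depends on the attended token, so (1) no longer holds. We show that if the difference of two value-gated layers is small on short sequences, then it is close to a function of the form (1).

**Theorem 4.** *Fix $k_0$. Under (A.3), if $N\ge C$, $B\le k_0\log N$ and $\epsilon\ge e^{-N^c}$, then*
$$n^*(\mathcal F_{\rm val},\epsilon)\le H^2(N/\epsilon)^C.$$

The proof is in Appendix A.5. Apart from Proposition 1, it uses only that the experts $g_h$ satisfy $\sum_h\sup|g_h|\le C$ and $\sum_h{\rm Lip}(g_h)\le CB$. It therefore also covers the experts $\omega_h\varphi(a_h\cdot y)$ of [5, Setting I], for a fixed Lipschitz $\varphi$, bounded $a_h$ and $\sum_h|\omega_h|\le1$.

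### 5.3 Practical implications

*(I.1) Short sequences certify a gated layer.* Proposition 2 applies to any fitted layer in the class, however it was trained. With sinks, two layers can agree exactly up to length $N$ and differ by a constant at length $N^2(N+1)$.

*(I.2) Sinks require training near the target length.* With enough heads, a sample size polynomial in $M$ forces $N\gtrsim M/\log^2M$. For gated layers, any fixed power $N=M^{1/k}$ suffices.

*(I.3) The gate supplies switching without losing extrapolation.* Layers with neither gates nor sinks also satisfy Proposition 2. However, their output on $(x,\dots,x)$ is linear in $x$, so they cannot express even $\sigma(w\cdot x)\,a\cdot A(0;X)$ for $w,a\neq0$. Sinks and gates both add a switch, but only the gate preserves polynomial extrapolation.

## 6 Discussion

The exponential advantage that [5] attributed to gating holds for prediction, when gates are compared with sinks on longer sequences. It comes from a single term, the log-partition function in the top-level gate.

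The results are minimax statements about one layer without positional encoding, and we do not address the cost of computing the estimator. The constants depend on $d$. The upper bounds use tokens that fill a ball larger than the test domain, so finite vocabularies and normalized tokens are not covered. Key gates, the activation of [5, Setting II], rotary embeddings and deeper networks remain open.

## A Proofs of Main Results

We use the two-constants theorem [19]: if $G$ is holomorphic on a domain, $|G|\le1$, and $|G|\le\delta$ on a part of the boundary with harmonic measure $\omega$ at $z$, then $|G(z)|\le\delta^\omega$. We take $\eta<1/20$ and prove statements with $O(\eta)$ in place of $\eta$, which suffices. The next three lemmas are proved in Appendix B.

**Lemma 1.** *Suppose that $\pm f\in\mathcal F$, that $|f|\le\delta$ on all training sequences, and that every query in $\mathcal X_0$ has a test sequence with $|f|\ge g>2\epsilon$. Then $n^*(\mathcal F,\epsilon)\ge1/(4\delta^2)$.*

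**Lemma 2.** *Let $F$ be holomorphic with $|F|\le1$ on $\{v\in\mathbb C^K:\|v\|_\infty\le J\}$, and let $0<\tau\le1$.*

*(a) Let $1\le k\le J/2$ be an integer. If $|F(\alpha)|\le\tau$ for all multi-indices with $|\alpha|\le k$, then $|F(v)|\le8^k(\tau+2(k/J)^k)$ for $\|v\|_1\le k$.*

*(b) Let $K\le C$, let $J$ be sufficiently large, and let $\tau\ge e^{-\sqrt J}$. If $|F(\alpha)|\le\tau$ for $|\alpha|\le J$, then $|F(v)|\le C\tau^{1-\eta}$ for $\|v\|_\infty\le2$.*

*(c) Let $K\le C$. If $|F|\le\tau$ on $[0,J]^K$, then $|F(v)|\le C\tau^{1-\eta}$ for $\|v\|_\infty\le cJ$.*

**Lemma 3.** *(a) Assume (A.3), and let $\Delta$ be the difference of two layers from one class. If $|\Delta(X)|\ge\tau$, with $\tau\le1$, on a training sequence with at most $K$ distinct tokens, then $\|\Delta\|_{L^2(\mu)}\ge(\tau/(BN))^{CK}$.*

*(b) Let $F$ be holomorphic and bounded by $C$ on the complex $c/B$-neighborhood of the unit ball of $\mathbb R^p$, where $p\le2d$. Then, on that ball, $\sup|F|\le B^C\|F\|_{L^2}^{1-\eta}$.*

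### A.1 Proof of Theorem 1

**Proof of (a) and (b).** For (a), let $Q=1$. For (b), let $r=N$ and $Q(u)=\prod_{j=1}^N(1-ju/M)$. In both cases $\deg Q\le r$, $Q(1)\ge7/8$, and $0<Q(-u)\le e^{u/(2r)}$ for $u\ge0$. Put $u_0=1/2$ and $u_h=h^2$, and expand
$$F(u):=Q(u)\prod_{h=0}^r\frac{u_h}{u+u_h}=\sum_{h=0}^r c_h\frac{u_h}{u+u_h},\qquad c_h=Q(-u_h)\prod_{j\ne h}\frac{u_j}{u_j-u_h}.$$
The sine product gives $|c_0|\le e^{1/16}(\pi/\sqrt2)/\sin(\pi/\sqrt2)<3$. For $h\ge1$,
$$|c_h|=\frac{2Q(-h^2)}{2h^2-1}\cdot\frac{r!^2}{(r-h)!(r+h)!}\le\frac2{2h^2-1},$$
because the factorial ratio equals $\prod_{i=1}^h(1-h/(r+i))\le e^{-h^2/(2r)}$. Hence $\sum_h|c_h|\le7$.

Take $r+1$ heads with $\theta_h=0$, $a_h=c_he_1/7$ and $s_h=\log(M/u_h)\in[\log N,\log2M]$. On a sequence of length $\ell$ and mean $\bar x$, this layer equals
$$f(X)=F(M/\ell)\,e_1\cdot\bar x/7.$$
Any query preceded by $M-1$ copies of $e_1/2$ has $e_1\cdot\bar x\ge1/4$. Since $F(1)\ge\frac78\cdot\frac13\cdot\frac\pi{\sinh\pi}>0.07$, we have $f\ge1/400$ on that sequence.

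In case (b), $f$ vanishes on every training sequence. In case (a), $M/\ell\ge r^2$ for $\ell\le N$, so
$$F(M/\ell)\le\frac{r!^2}{2r^{2r+2}}\le4e^{-2r},\qquad|f|\le\tfrac87e^{-2r}.$$
Lemma 1 gives both claims.

**Proof of (c).** Let $\Delta=\widehat f_n-f^*$.

**Step 1 (A finite alphabet).** Round all tokens of a test sequence, except the query, to a $c\epsilon/B$-net of $\mathcal X_0$. This changes $\Delta$ by at most $\epsilon/4$ and leaves at most $K=\lceil(CB/\epsilon)^d\rceil$ distinct tokens, with counts $m_i$. Put
$$J=\lfloor N/(2K)\rfloor,\qquad k=K+\lceil C\sqrt{M/J}\,\log(B/\epsilon)\rceil.$$
The condition $N\le M\le N^3(\epsilon/B)^C$ ensures $k\le J/32$.

By Proposition 1, Lemma 3(a) and Markov's inequality, the stated sample size gives the following with probability at least $1-\epsilon/2$: on all training sequences with at most $K$ distinct tokens, $|\Delta|\le16^{-k}$. We work on this event.

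**Step 2 (Fractional counts).** Let $I=\{i:m_i>2J\}$. If $I$ is empty, the rounded sequence has length at most $N$ and we are done. Otherwise, keep the other counts fixed and regard $\Delta$ as a rational function of the counts indexed by $I$.

Around each integer point of $[J,3J/2]^I$, this function is bounded by $C$ on the polydisc of radius $J/2$, since each denominator keeps half its real part. Integer counts at most $2J$ give sequences of length at most $N$. As $k\ge K$, Lemma 2(a) yields $|\Delta|\le C2^{-k}$ on the whole real box $[J,3J/2]^I$.

**Step 3 (Continuation in the length).** Let $G(t)$ be the value of $\Delta$ at the counts $J+t(m_i-J)$, $i\in I$. Then $|G|\le C2^{-k}$ on $[0,t_0]$, where $t_0=J/(2M)$.

Each head has a denominator $\alpha+t\beta$ with $\alpha,\beta>0$, and a numerator of modulus at most $\|a_h\|(\alpha+|t|\beta)$. Since $|\alpha+t\beta|\ge(\alpha+|t|\beta)\cos(\frac12\arg t)$, we have $|G|\le CB$ on the sector $|\arg t|\le\pi(1-1/B)$.

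The map $s=t^{B/(2B-2)}$ sends this sector, slit along $[0,t_0]$, to the right half-plane slit along $[0,s_0]$. Here $s_0\ge c\sqrt{t_0}$, because $B\ge3\log M$. The further map $\sqrt{s^2-s_0^2}$ shows that the slit has harmonic measure $\frac2\pi\arcsin s_0$ at $s=1$. Therefore
$$|G(1)|\le CB\,2^{-ck\sqrt{J/M}}\le\epsilon/4.$$
So $\mathcal L\le\epsilon/2$ on the event. Since $\mathcal L\le1$ always, (c) follows. ∎

### A.2 Proof of Proposition 2

**Proof overview.** We decompose attention on the test sequence into ridge functions of $\theta$, which are holomorphic on a bow-tie region. We then show that the training data control every such function. For a parameter $\Lambda$, the region is
$$D_\Lambda=\{t\in\mathbb C:\ |\mathrm{Re}\,t|\le2B,\ \ |\mathrm{Im}\,t|\le(1-2\eta)\pi\max(1,|\mathrm{Re}\,t|/\Lambda)\}.$$

**Lemma 4.** *Let $X$ have length at most $M$ and diameter at most one, and let $\Lambda=\log(2M/\eta)$. On*
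$$\Omega=\{\theta+i(\tau\theta+\beta):\ \theta,\beta\in\mathbb R^d,\ \tau\in\mathbb R,\ |\tau|\Lambda+\|\beta\|<(1-\eta)\pi\},$$
*we have $|Z(\zeta;X)|\ge\frac\eta3Z(\mathrm{Re}\,\zeta;X)$. When $\beta=0$, the diameter condition is not needed.*

*Proof.* The terms whose logits are more than $\Lambda$ below the maximum sum to at most $\eta/2$ times the largest term. The phases of the other terms lie in an arc of length at most $(1-\eta)\pi$. Their sum therefore has modulus at least $\sin(\eta\pi/2)\ge\eta$ times their total mass. Subtracting the first bound from the second proves the claim. ∎

**Lemma 5.** *Let $X$ be a test sequence with query $x$, and let $M\ge C$, $\Lambda=\log(2M/\eta)$ and $k\ge1$ be an integer. There are functions $u_e$, $e\in S^{d-1}$, holomorphic near $D_\Lambda$ and bounded there by $3^kB^C$, such that for real $\|\theta\|\le B$,*
$$\Big\|A(\theta;X)-x-\int_{S^{d-1}}e\,u_e(e\cdot\theta)\,de\Big\|\le e^{-k/\eta}.$$

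*Proof.* By Lemma 4, $A-x$ is holomorphic and bounded by $C$ on the star-shaped open set $\Omega$. It has a potential $\psi$ there with $|\psi(\zeta)|\le C\|\zeta\|$. For real $\theta$, we have $\|\nabla\psi\|\le1$ and $|\psi|\le\|\theta\|$. Put
$$R=Be^{1/\eta},\qquad q=e^{-\zeta\cdot\zeta/R^2},\qquad V=(1-(1-q)^k)\psi.$$
For real $\|\theta\|\le B$, we have $1-q\le e^{-2/\eta}$, so $\|\nabla V-\nabla\psi\|\le(1+2k)e^{-2k/\eta}\le e^{-k/\eta}$.

On $\Omega$ we have $|\tau|\le1/2$, hence $\mathrm{Re}\,\zeta\cdot\zeta\ge\|\theta\|^2/2-2\pi^2$. Thus $|q|\le2e^{-\|\theta\|^2/(2R^2)}$ and
$$|V(\zeta)|\le C3^k(1+\|\theta\|)e^{-\|\theta\|^2/(2R^2)}.\tag{2}$$
Write $V(\theta)=\int\widehat V(\xi)e^{i\theta\cdot\xi}d\xi$ and define
$$u_e(t)=i\int_0^\infty r^d\,\widehat V(re)e^{irt}dr.$$
Polar coordinates give $\nabla V(\theta)=\int e\,u_e(e\cdot\theta)\,de$. It remains to continue $u_e$. Let $\gamma=(1-3\eta/2)\pi$.

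*The strip.* Shifting the Fourier integral and using (2) gives $|\widehat V(\xi)|\le C3^kR^{d+1}e^{-(\gamma+\eta)\|\xi\|}$. So $u_e$ is holomorphic and bounded by $3^kB^C$ on $|\mathrm{Im}\,t|<\gamma$.

*The sectors.* For $\lambda$ in $\Sigma=\{\Lambda|\mathrm{Im}\,\lambda|<\gamma\,\mathrm{Re}\,\lambda\}$, define $u_{e,\lambda}$ in the same way from $V(\lambda\,\cdot)$. If $1+i\tau\in\Sigma$ and $\|\beta\|\le\eta$, then
$$(1+i\tau)(\theta+i\beta)=\theta'+i(\tau\theta'+(1+\tau^2)\beta)\in\Omega,\qquad\theta'=\theta-\tau\beta.$$
The same shift therefore bounds $u_{e,1+i\tau}$ by $3^kB^C$ on the real line.

By scaling, $u_{e,\rho\lambda}(t)=\rho\,u_{e,\lambda}(\rho t)$ for $\rho>0$. Hence $\lambda\mapsto u_{e,\lambda}(\pm1)/\lambda$ has the same bound on $\Sigma$ and equals $u_e(\pm\lambda)$ for $\lambda>0$. It is holomorphic, since the integrals converge locally uniformly.

By the identity theorem, the continuations to the strip and to $\pm\Sigma$ agree on their convex overlaps. These three sets cover $D_\Lambda$. ∎

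**Lemma 6.** *Let $C\le L_0\le\Lambda\le2B$ and $\delta\le1$. Let $\nu$ be a signed measure on $[-B,B]$ of total variation at most one. Suppose that*
$$\Phi(r,L):=r\int\sigma(rt-L)\,d\nu(t)$$
*satisfies $|\Phi|\le\delta$ for $|r|\le L_0/\Lambda$ and $|L|\le L_0$. Then every $u$ holomorphic near $D_\Lambda$ satisfies*
$$\Big|\int u\,d\nu\Big|\le B^C\delta^{(1-8\eta)L_0/\Lambda}\sup_{D_\Lambda}|u|.$$

*Proof.* Let $S(w)=\int(t-w)^{-1}d\nu(t)$. If $U$ is the primitive of $u$ with $U(0)=0$, then
$$\int u\,d\nu=\frac1{2\pi i}\oint_{\partial D_\Lambda}U(w)S'(w)\,dw.$$
The contour has length at most $CB$, and $|U|\le CB\sup|u|$. It therefore suffices to bound $S'$ on $\partial D_\Lambda$.

**Step 1 (Far from the real axis).** For real $|a|\le4B$, put
$$\Psi(r)=\Phi(r,ra)+\Phi(-r,-ra)=r\int\tanh\big(r(t-a)/2\big)\,d\nu(t).$$
Then $|\Psi(r)|\le2\delta$ for $|r|\le r_a:=L_0/\max(\Lambda,|a|)$. Moreover, $\Psi$ is bounded and holomorphic for $|r|\le1/(5B)$, and it vanishes to second order at zero. Lemma 2(c) and the Schwarz lemma give
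$$|\Psi(r)|\le CB^2r^2\delta^{1-\eta}$$
for $|r|\le c/B$. The bound $2\delta$ extends this to all real $|r|\le r_a$.

With $p(s)=4s/(s^2+\pi^2)$, the partial fraction expansion of $\tanh$ reads $\tanh(s/2)=\sum_{k\text{ odd}}p(s/k)/k$. Let $\mathrm{m}$ be the Möbius function. Absolute convergence allows the inversion $p(s)=\sum_{k\text{ odd}}\mathrm m(k)\tanh(s/(2k))/k$. Taking $s=\pi(t-a)/y$ and integrating, we get
$$\mathrm{Re}\,S(a+iy)=\frac14\sum_{k\text{ odd}}\mathrm m(k)\,\Psi\Big(\frac\pi{ky}\Big).$$
Thus $|\mathrm{Re}\,S(a+iy)|\le CB^2\delta^{1-\eta}$ whenever $y\ge\pi/r_a$.

Fix $|a_0|\le2B$, and put $T=\max(\Lambda,|a_0|)$ and $Y=(1+3\eta)\pi T/L_0$. For $|a-a_0|\le\eta T$, the last bound holds on the disc of radius $\eta$ about $a+iY$. The gradient estimate for harmonic functions gives
$$|S'(a\pm iY)|\le CB^2\delta^{1-\eta}\qquad(|a-a_0|\le\eta T).\tag{3}$$

**Step 2 (Upper and lower sides).** On the rectangle $|a-a_0|\le\eta T$, $\eta\le y\le Y$, we have $|S'|\le\eta^{-2}$. Put $b=Y-\eta$ and $y'=(y-\eta)/b$. The harmonic function
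$$y'-\sin\Big(\frac{\pi y'}2\Big)\frac{\cosh(\pi(a-a_0)/(2b))}{\cosh(\pi\eta T/(2b))}$$
is at most one on the top side and at most zero on the other sides. It is therefore a lower bound for the harmonic measure of the top side.

Since $T/b\ge L_0/4$ is large, this function is at least $(1-\eta)y'$ at $a=a_0$. On the upper side of $D_\Lambda$, where $y=(1-2\eta)\pi T/\Lambda$, we have $y'\ge(1-6\eta)L_0/\Lambda$. The two-constants theorem and (3) give $|S'|\le B^C\delta^{(1-8\eta)L_0/\Lambda}$ there. The lower side follows by conjugation.

**Step 3 (Vertical sides).** For $a_0=\pm2B$, the function $S'$ is bounded and holomorphic on the whole rectangle $|a-a_0|\le\eta T$, $|y|\le Y$. Its aspect ratio is at least $\eta L_0/4$, so its short sides have harmonic measure at most $\eta$ along $a=a_0$. By (3), $|S'|\le B^C\delta^{1-2\eta}$ on the vertical sides of $D_\Lambda$. ∎

**Proof of Proposition 2.** On $j$ copies of $x$ and $N-j$ copies of $x+z$, the function (1) equals
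$$\Delta_j(z)=\Delta_0+\sum_h(a_h\cdot z)\,\sigma\Big(\theta_h\cdot z-\log\frac j{N-j}\Big),\tag{4}$$
where $\Delta_0=a_0+\sum_ha_h\cdot x$. Taking $z=0$ gives $|\Delta_0|\le\delta$.

If $\min(j,N-j)\ge N^\eta/4$, then (4) is bounded and holomorphic in $j$ on a disc of radius $N^\eta/10$. Put $L_0=(1-\eta)\log N$. By Lemma 2(b), $|\Delta_j(z)|\le C\delta^{1-\eta}$ for all *real* $j$ with $|\log(j/(N-j))|\le L_0$.

For a unit vector $e$, let $\nu_e$ put mass $a_h\cdot e$ at $\theta_h\cdot e$ for each $h$. Taking $z=re$ in (4) shows that a constant multiple of $\nu_e$ satisfies the hypothesis of Lemma 6, with $\Lambda=\log(2M/\eta)$ and with $\delta^{1-\eta}$ in place of $\delta$. Lemmas 5 and 6 give
$$|\Delta(X)|\le\delta+2e^{-k/\eta}+\int_{S^{d-1}}\Big|\int u_e\,d\nu_e\Big|de\le\delta+2e^{-k/\eta}+3^kB^C\delta^\alpha,$$
where $\alpha=(1-O(\eta))/\kappa$. Choosing $k=1+\lfloor\eta\alpha\log(1/\delta)\rfloor$ completes the proof. ∎

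### A.3 Proof of Theorem 2

**Proof of (a).** For $\Delta=\widehat f_n-f^*$ and a query $x$, let $\delta_x^2=\sum_{j=1}^{N-1}\int_{\|z\|\le1}\Delta_j(z)^2dz$. By (A.3) and Proposition 1, $\mathbb E\int_{\mathcal X_0}\delta_x^2\,dx\le CN^4r_n$. Lemma 3(b), Proposition 2 and Jensen's inequality give
$$\mathbb E\mathcal L(\widehat f_n,f^*)\le B^C\big(N^2\sqrt{r_n}+e^{-N^c}\big)^{(1-O(\eta))/\kappa}.$$
This is at most $\epsilon$ under the stated conditions.

**Proof of (b).** We build an alternating sum of heads whose temperatures form a geometric progression.

**Step 1 (Construction).** Put
$$\zeta=\log(M-1)+i\pi,\qquad\phi'=\arg\zeta,\qquad\phi=\arctan\frac{(1-2\eta)\pi}{\log(2N/\eta)}.$$
For large $N$, we have $(1-3\eta)\kappa\le\phi/\phi'\le2\kappa$. Set
$$b'=\frac{1-\eta}\pi\log\frac1\epsilon,\qquad\rho=\frac{\phi'}{b'},\qquad b=\frac\phi\rho,\qquad v=\frac b\eta.$$
The condition on $\epsilon$ ensures $\sqrt v\le\epsilon^{-\eta/2}$. The values of $\zeta\sin\pi(a+ib')$ at $a=0$ and $a=1$ are opposite, so we can choose $a\in[0,1]$ making this number real.

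For a sequence $X$, define
$$t(w)=2|\zeta|e^{\rho(w-a)},\qquad u_X(w)=e_1\cdot A(t(w)e_1;X),\qquad S_X=\sum_{k\in\mathbb Z}(-1)^ke^{-(k-a)^2/v}u_X(k).$$
Integrate $\pi u_X(w)e^{-(w-a)^2/v}/\sin\pi w$ along the lines $\mathrm{Im}\,w=\pm y$, where $y\ge1$. Suppose that $u_X$ is bounded by $C$ on these lines and outside a compact part of the strip between them. Then $S_X$ equals minus the sum of the residues at the poles of $u_X$, up to an error $C\sqrt v\,e^{y^2/v-\pi y}$.

**Step 2 (Training sequences).** Apply Lemma 4 with $N$ in place of $M$ and $\beta=0$. It shows that $u_X$ is bounded and holomorphic for $|\mathrm{Im}\,w|\le b$. Hence $|S_X|\le C\sqrt v\,e^{-(\pi-\eta)b}$.

**Step 3 (Test sequences).** If $e_1\cdot x\le0$, take $M-1$ copies of the query $x$ and one token $(e_1\cdot x+\frac12)e_1$. Otherwise, take $x$ and $M-1$ copies of $(e_1\cdot x-\frac12)e_1$. In both cases,
$$u_X(w)=\text{const}+\tfrac12\sigma\big(t(w)/2-\log(M-1)\big),$$
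with a constant of modulus at most $1/2$.

For large $M$, the only poles with $|\mathrm{Im}\,w|\le2b'$ are $a\pm ib'$, and the residue at $a+ib'$ is $1/(2\rho\zeta)$. The function is bounded on the lines $\mathrm{Im}\,w=\pm2b'$. Indeed, wherever the argument of $\sigma$ has real part in $[-1,1]$, its imaginary part is close to $\pm2\pi$.

By the choice of $a$, the two residues add, with total modulus at least $\pi/(\rho|\zeta|\cosh\pi b')$. This is at least $e^{-\pi b'}$, because $\rho|\zeta|\le\pi^2/(2b')$. The error is at most $C\sqrt v\,e^{(8\eta-2\pi)b'}$. Thus $|S_X|\ge\frac12\epsilon^{1-\eta}$.

**Step 4 (Truncation).** Keep the terms with $|k-a|\le4b/\sqrt\eta$. The discarded terms sum to at most $C\sqrt v\,e^{-16b}$, which affects only the constants in Steps 2 and 3. At most $C\kappa\log(1/\epsilon)$ terms remain, and they have $t(k)\le2|\zeta|e^{4\phi/\sqrt\eta}\le3\log M$.

Divide by $\sum_ke^{-(k-a)^2/v}\asymp\sqrt v$ and set all gates to $1/2$. This gives $\pm f\in\mathcal F_{\rm out}$ with $|f|\le C\epsilon^{(1-O(\eta))\kappa}$ on training sequences, and $|f|\ge c\epsilon^{1-\eta/2}>2\epsilon$ on the sequences of Step 3. Lemma 1 concludes the proof. ∎

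### A.4 Proof of Theorem 3

Let $\Delta$ have the form (1), and suppose that $|\Delta(x+z_1,x+z_2,x)|\le\delta\le1$ for $(z_1,z_2)$ in the unit ball of $\mathbb R^{2d}$. We show that $|\Delta|\le C\delta^{c/B}$ on test sequences of any length with query $x$.

Define $T[U]=\sum_ha_h\cdot\nabla U(\theta_h)$. Then
$$\Delta(X)=\Delta_0+T[\psi_X],\qquad\psi_X(\theta)=\log\sum_je^{\theta\cdot(x_j-x)},\qquad|\Delta_0|\le\delta.$$

**Step 1 (Three tokens detect every degree).** Let $\lambda_k$ be the homogeneous part of degree $k\ge1$ of $\log(1+e^{t_1}+e^{t_2})$. We claim that it has a coefficient of modulus at least $c^k$.

Put $q(t)=1/(2+e^t)=\sum_jq_jt^j$, so that $q'=2q^2-q$. The coefficients of $t_1t_2^{k-1}$ and $t_1^2t_2^{k-2}$ in $\lambda_k$ are
$$q_{k-1}\qquad\text{and}\qquad\tfrac14\big(q_{k-2}-(k-1)q_{k-1}\big).$$
The poles of $q$ nearest to zero are $\zeta=\log2+i\pi$ and $\bar\zeta$. Hence $q_j=\mathrm{Re}\,\zeta^{-j-1}+O((2|\zeta|)^{-j})$. Since $\zeta$ is not real, $\max(|q_{k-2}|,|q_{k-1}|)\ge c|\zeta|^{-k}$ for large $k$, which proves the claim for those $k$.

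For the remaining $k$, it suffices that no $q_j$ vanishes. By induction, $q^{(j)}$ is an integer polynomial in $q$ that is congruent to $q$ modulo two. Its value at $q(0)=1/3$ is therefore a ratio of odd integers.

**Step 2 (Moments).** The three-token function is bounded and holomorphic for $\|z_1\|,\|z_2\|\le c/B$. Lemma 2(c) and Cauchy's estimates give
$$|T[\lambda_k(\theta\cdot z_1,\theta\cdot z_2)]|\le(CB)^k\delta^{1/2}$$
on the unit polydisc. Substitute $z_i=t_iz$, where $|t_i|\le1$ and $|\lambda_k(t_1,t_2)|\ge c^k$. Extracting coefficients in $z$ gives $|T[\theta^\alpha]|\le(CB)^{|\alpha|}\delta^{1/2}$ for every $\alpha$.

**Step 3 (Band-limiting).** For a test sequence, $\nabla\psi_X$ is holomorphic and bounded by $C$ on $\|\mathrm{Im}\,\theta\|\le1$. We use two theorems of Bernstein [20], for $W\ge1$:

- A function holomorphic and bounded by one on $|\mathrm{Im}\,t|<1$ is within $Ce^{-cW}$ on $\mathbb R$ of a bounded entire function of exponential type $W$.
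- For a function of type $W$, differentiation increases the supremum on $\mathbb R$ by at most a factor $W$.

Fix a Schwartz kernel $K$ whose Fourier transform equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Convolve $\psi_X$ in each coordinate with $WK(W\cdot)$, and call the result $\psi_W$. This convolution is bounded on $L^\infty$ and reproduces bounded functions of type $W$. Therefore $\|\nabla\psi_X-\nabla\psi_W\|_\infty\le Ce^{-cW}$, and $|\partial^\alpha\psi_W(0)|\le C(3W)^{|\alpha|}$ for $\alpha\ne0$.

Summing the Taylor series of $\psi_W$ against the moments of Step 2 gives
$$|\Delta(X)|\le\delta+Ce^{-cW}+C\delta^{1/2}e^{CBW}.$$
Take $W=c\log(1/\delta)/B$ to obtain $C\delta^{c/B}$. If this $W$ is below one, the bound is trivial.

Finally, $B^{C/B}\le C$, so Lemma 3(b), Proposition 1 and Jensen's inequality give $\mathbb E\mathcal L\le C(N^4r_n)^{c/B}$. This proves the theorem. ∎

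### A.5 Proof of Theorem 4

Let $\Delta=\widehat f_n-f^*$. Let $\tau\in[e^{-N^c},1]$ bound $|\Delta|$ on training sequences with at most seven distinct tokens. Call a quantity *small* if it is at most $N^C\tau^c$ in modulus. We show that $\Delta$ is small on all test sequences. Lemma 3(a) and Proposition 1 then give $\mathbb E\mathcal L\le N^C(r_n+e^{-N^c})^c$, which proves the theorem.

Fix a query $x\in\mathcal X_0$ and write
$$\Delta(X)=\sum_h\sum_jp_j(\theta_h;X)g_h(x_j),\qquad\sum_h\sup|g_h|\le C.$$
Let $\mathcal X_1$ be the ball of radius $3/2$, and let $L_0=\frac14\log N$.

**Step 1 (Isolating second differences of the experts).** Take $y,y\pm u\in\mathcal X_1$, $\|z\|\le L_0/B$ and $m=\lceil\sqrt N\rceil$. Form a sequence from:

- $m$ copies of each of $x$, $y+u$ and $y-u$;
- $l$ copies of each of their translates by $z$;
- $v_+$, $v_-$ and $v_0$ further copies of $y+u$, $y-u$ and $y$, respectively.

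Let $F(l,v_+,v_-,v_0)$ be the value of $\Delta$ on this sequence. At $v=0$, the partition function is
$$E(\theta)(m+le^{\theta\cdot z}),\qquad E(\theta)=e^{\theta\cdot x}+e^{\theta\cdot(y+u)}+e^{\theta\cdot(y-u)}.$$
We have $e^{\theta_h\cdot y}\le E(\theta_h)$ and $e^{\theta_h\cdot z}\le N^{1/4}$. So $F$ is bounded and holomorphic on the polydisc of radius $N^{1/4}/8$ about each point $(l,0,0,0)$, $l\ge0$. By Lemma 2(b) and Cauchy's estimates, its second derivatives in $v$ are small at these points for all real $l\in[0,N/6]$.

Consider one head, with output $f$ and partition function $Z$. Its second derivative in the counts of tokens $y'$ and $y''$ is
$$-e^{\theta\cdot(y'+y'')}\big(g(y')+g(y'')-2f\big)/Z^2.$$
The pairs $(y,y)$ and $(y+u,y-u)$ have the same sum, so $f$ cancels in the difference:
$$(\partial_{v_0}^2-\partial_{v_+}\partial_{v_-})F=\int\frac{d\nu(\theta)}{(m+le^{\theta\cdot z})^2}.$$
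Here $\nu$ puts mass $e^{2\theta_h\cdot y}E(\theta_h)^{-2}\,[g_h(y+u)-2g_h(y)+g_h(y-u)]$ at $\theta_h$.

Integrate in $l$ from $0$ to $me^L$ and replace $z$ by $-z$. This shows that $\int\sigma(\theta\cdot z-L)\,d\nu$ is small for $|L|\le L_0$ and $\|z\|\le L_0/B$.

**Step 2 (The experts are nearly affine after a Fourier transform).** Apply Lemma 6 with $\Lambda=B$ to the one-dimensional projections of $\nu$. Since $L_0/B\ge c$, the transform $\widehat\nu(\xi)=\int e^{i\theta\cdot\xi}d\nu$ satisfies $|\widehat\nu(\xi)|\le e^{2\pi\|\xi\|}N^C\tau^c$ for real $\xi$.

Put $G(\xi,y)=\sum_hg_h(y)e^{i\theta_h\cdot\xi}$. Expanding $E(\theta)^2e^{-2\theta\cdot y}$ expresses the second difference of $G$ in $y$ as a sum of nine values $\widehat\nu(\xi-ib)$, with real $\|b\|\le4$. The function $w\mapsto\widehat\nu(\xi+wb)$ is bounded by $Ce^{8B}\le N^C$ on $|w|\le2$. The two-constants theorem on a half-disc gives
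$$|G(\xi,y+u)-2G(\xi,y)+G(\xi,y-u)|\le e^{C\|\xi\|}N^C\tau^c.$$

Whitney's inequality [21] states that the uniform distance of a continuous function on a ball from the affine functions is at most $C$ times its largest second difference. Let $\bar g_h$ be the affine interpolant of $g_h$ at $0,e_1,\dots,e_d$, and define $\bar G$ and $\bar\Delta$ from the $\bar g_h$. Interpolation is a bounded linear projection, so on $\mathcal X_1$,
$$|G(\xi,y)-\bar G(\xi,y)|\le\min\{C,\ e^{C\|\xi\|}N^C\tau^c\}.\tag{5}$$

**Step 3 (Reduction to linear experts).** Let $X$ have at most $M$ tokens, all in $\mathcal X_1$. Each $p_j(\cdot\,;X)$ is bounded and holomorphic for $\|\mathrm{Im}\,\theta\|\le1/2$. For $R\ge1$, the Fourier transform of $p_j(\theta;X)e^{-\|\theta\|^2/R^2}$ is therefore at most $CR^de^{-\|\xi\|/2}$. Fourier inversion and (5) give
$$|\Delta(X)-\bar\Delta(X)|\le\frac{CB^2}{R^2}+CMR^d\int e^{-\|\xi\|/2}\min\{C,e^{C\|\xi\|}N^C\tau^c\}\,d\xi.$$
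The integral is small, and $M\le N^C$. Taking $R$ to be a sufficiently small power of $1/\tau$ makes the whole right side small.

In particular, $\bar\Delta$ is small on the length-$N$ sequences of Proposition 2. Up to a constant factor it has the form (1), and $\kappa\le k_0$. Proposition 2 shows that $\bar\Delta$, and hence $\Delta$, is small on every test sequence. ∎

## B Proofs of Auxiliary Results

**Proof of Proposition 1.** Consider a class uniformly bounded by a constant and containing $f^*$, with sup-norm covering number $\mathcal N\ge3$ at radius $1/n$. Under standard Gaussian noise, least squares has risk at most $C\log\mathcal N/n$ [22, Lemma 4].

Our layers are bounded by two and have at most $CH$ parameters, each at most $B$ in modulus. They are $C$-Lipschitz in each parameter, uniformly in the sequence. Hence $\log\mathcal N\le CH\log(nHB)$. ∎

**Proof of Lemma 1.** The laws of the sample under $f$ and $-f$ have Kullback–Leibler divergence at most $2n\delta^2$. If $n\le1/(4\delta^2)$, Pinsker's inequality bounds their total variation distance by $1/2$. Every estimator has $\mathcal L(\widehat f,f)+\mathcal L(\widehat f,-f)\ge2g$. By Le Cam's two-point argument, one of the two risks is at least $g/2>\epsilon$. ∎

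**Proof of Lemma 2.** Let $p$ be the Taylor polynomial of $F$ of total degree $k$. Cauchy's estimates along complex lines give $|F-p|\le(k/J)^k$ for $\|v\|_\infty\le k$. Newton's formula reads
$$p(v)=\sum_{|\alpha|\le k}d_\alpha\prod_i\binom{v_i}{\alpha_i},$$
where the forward differences satisfy $|d_\alpha|\le2^{|\alpha|}(\tau+(k/J)^k)$. Also,
$$\sum_{|\alpha|\le k}2^{|\alpha|}\prod_i\Big|\binom{v_i}{\alpha_i}\Big|\le4^k\prod_i\sum_{j\ge0}2^{-j}\binom{|v_i|+j-1}j=4^k2^{\|v\|_1}.$$
This proves (a).

For (b), take $k=\max(2K,\lceil\frac\eta3\log\frac1\tau\rceil)$. Then $8^k\le C\tau^{-\eta}$. For large $J$ we have $k/J\le e^{-3/\eta}$, so $(k/J)^k\le\tau$. For (c), take the same $k$ and rescale the variables so that $J=ke^{3/\eta}$. ∎

**Proof of Lemma 3.** (a) Moving every token by at most $\rho$ changes each logit and switch by at most $CB\rho$. It therefore changes $\Delta$ by at most $CB\rho$. So $|\Delta|\ge\tau/2$ persists when each distinct token moves by at most $c\tau/B$. By (A.3), the resulting sequences have probability at least $N^{-K-1}(c\tau/B)^{Kd}$, which gives the claim.

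(b) We may assume $0<\|F\|_{L^2}\le1$. For $\rho\le1$, every point of the unit ball lies in a sub-ball of radius $\rho$. On it, $F$ is within $C(B\rho)^k$ of a polynomial of degree less than $k=\lceil d/\eta\rceil$. Equivalence of norms on these polynomials gives
$$\sup|F|\le C\big(\rho^{-p/2}\|F\|_{L^2}+(B\rho)^k\big).$$
Take $\rho=\|F\|_{L^2}^{1/k}/B$. ∎
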